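# The Exact Worst-Case Parameter Region of a Preconditioned Gauss-Seidel Method for H-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Gauss-Seidel method with preconditioner $I+S_\alpha$ and real parameters $\alpha_i$ is studied for H-matrices with unit diagonal. The known convergence intervals hold not only for a matrix but for all its covers, which are matrices assembled from copies of it with the same moduli in each row and column. We give a necessary and sufficient condition for uniform convergence on this family and, when it holds, the exact worst-case convergence factor. M-matrices already give the worst case. The condition contains Liu's intervals. It also yields explicit intervals that need not shrink to $[0,1]$ near a singular comparison matrix and whose upper bounds cannot be multiplied by any constant larger than one. For a single nonnegative parameter and a class of matrices given by norm bounds, the exact interval is found in closed form.

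**Key–Words:** Convergence region, H-matrix, M-matrix, Preconditioner, Gauss-Seidel method, Diagonal scaling

## 1 Introduction

For H-matrices, which occur in discretized differential equations and in complementarity problems, the convergence of many iterative methods can be read from the moduli of the entries. Consider

$$Ax=f,\qquad A=I-L-U\in\mathbb C^{n\times n},$$

where $L$ and $U$ are strictly lower and strictly upper triangular. Let $S_\alpha$ have the entries $-\alpha_ia_{i,i+1}$ in the positions $(i,i+1)$ and zeros elsewhere. The Gauss-Seidel splitting of $(I+S_\alpha)A$ and its iteration matrix are

$$M_\alpha=I-L-S_\alpha L,\qquad N_\alpha=U-S_\alpha+S_\alpha U,\qquad T_\alpha=M_\alpha^{-1}N_\alpha .$$

In 1991, Gunawardena et al. [1] introduced this method with $\alpha_i=1$. In 1997, Kohno et al. [2] added the parameters and observed that a good choice speeds up the iteration. Comparison theorems for Z-matrices followed (see [3], and the unified treatment of Song [4]).

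In 2006, Sun [5] proved convergence for H-matrices on intervals reaching beyond 1. Liu [6, Theorem 16] widened them to intervals $[0,\alpha_i')$ computed from any vector $u>0$ with $\langle A\rangle u>0$. Related results, including an AOR version, are in [7, 8]. These are the closest results known to us. Liu's proof shows that the splitting is an H-splitting, and it leaves open what happens outside the intervals.

We determine the whole region in a worst-case sense, in the spirit of the work of Neumaier and Varga [9] on SSOR. There are three results.

1. The main result, Theorem 17, characterizes all real $\alpha$ for which the method converges uniformly on the covers of $A$ (Definition 5), and gives the worst-case factor for these $\alpha$. Liu's intervals are the same for all covers and lie in this region.
2. Theorem 11 gives explicit intervals from a right and a left vector. Theorem 12 is a converse for nearly singular irreducible comparison matrices, and it uses only matrices with the same order and moduli as $A$.
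3. Theorem 19 treats one parameter $\alpha\ge0$ and matrices with $|a_{i,i+1}|\le b<1$ whose other off-diagonal moduli form a matrix of 2-norm less than $1-b$. The method converges for all of them exactly when $b^2\alpha^2+(1-b)\alpha\le1$.

Our criterion is a form of the diagonal scaling bound of Doyle [10] and Safonov [11] in robust control. Such bounds are known to be exact for operator-valued perturbations (see [12] and its references), and Lemma 8 is a duality statement of that kind. The additional step here is to realize the bound by ordinary M-matrices with prescribed entries. It borrows the Gaussian averaging of Marcinkiewicz and Zygmund [13] and the cyclic lifts of graph theory.

Section 2 contains the definitions, Section 3 the convergence theorems, Section 4 the converse and the main theorem, and Section 5 the case of one parameter.

## 2 Preliminaries

Moduli and inequalities of matrices are entrywise, $\|\cdot\|$ is the Euclidean or spectral norm, and $e=(1,\dots,1)^T$. The parameters are real, and $\alpha_n=0$. Every assertion about $\rho(T_\alpha)$ includes the nonsingularity of $M_\alpha$.

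**Definition 1** A matrix with nonpositive off-diagonal entries is an *M-matrix* if it maps some positive vector to a positive vector. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an *H-matrix* if $\langle A\rangle$ is an M-matrix, and $M-N$ an *H-splitting* if $\langle M\rangle-|N|$ is an M-matrix.

**Theorem 2** ([6]) *Let $A$ be an H-matrix with unit diagonal and all $a_{i,i+1}\neq0$, and let $u>0$, $\langle A\rangle u>0$. If*

$$0\le\alpha_i<\alpha_i'=\frac{u_i-\sum_{j\ne i,i+1}|a_{ij}|u_j+|a_{i,i+1}|u_{i+1}}{|a_{i,i+1}|\sum_j|a_{i+1,j}|u_j}\qquad(i<n),$$

*then $M_\alpha-N_\alpha$ is an H-splitting and $\rho(T_\alpha)<1$.*

**Lemma 3** ([14]) *If a matrix function $F$ is holomorphic near a closed disc, then $\rho(F)$ attains its maximum over the disc on the boundary.*

**Lemma 4** ([15]) *If $\|S\|\le b$ and $g$ is holomorphic near $\{|z|\le b\}$, then $\|g(S)\|\le\max_{|z|\le b}|g(z)|$.*

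We also use the elementary observation of Oettli and Prager, which follows by choosing phases and scaling each row. For $R\ge0$,

$$|w|\le R|x|\quad\Longrightarrow\quad w=\Delta x\ \text{ for some }\Delta\text{ with }|\Delta|\le R. \tag{1}$$

Write $U=S+V$, where $S$ is the first superdiagonal of $U$. A diagonal similarity of $A$ induces the same similarity of $M_\alpha$ and $N_\alpha$. Using a unitary one, we assume from now on that $S\ge0$. Its entries are $s_i=|a_{i,i+1}|$, and $s_n=0$. For $\lambda\neq0$ put

$$R=(r_{ij})=|L|+|V|,\qquad P=I+S_\alpha,\qquad G(\lambda)=(\lambda I+S_\alpha-PS)^{-1}P .$$

The matrix $G(\lambda)$ is nonsingular, and $\lambda G(\lambda)$ is a polynomial in $1/\lambda$. Since $\lambda M_\alpha-N_\alpha=\lambda I+S_\alpha-P(\lambda L+U)$, we have

$$(\lambda M_\alpha-N_\alpha)x=0\iff x=G(\lambda)(\lambda L+V)x. \tag{2}$$

**Definition 5** An *$m$-fold cover* of $A$ is a matrix $\hat A$ with unit diagonal, indexed by the pairs $(k,i)$, $1\le k\le m$, $1\le i\le n$, in lexicographic order, with the following property. For $i\ne j$ there are permutations $\pi_{ij}$ of $\{1,\dots,m\}$, with $\pi_{i,i+1}$ the identity, such that

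$$|\hat a_{(k,i),(\pi_{ij}(k),j)}|=|a_{ij}|,$$

and all other off-diagonal entries vanish. Row $(k,i)$ receives the parameter $\alpha_i$. The indices with a fixed $k$ form a *copy*.

The 1-fold covers are the matrices with unit diagonal and the same moduli as $A$. Repeating $u$ in every copy shows that each cover of an H-matrix is an H-matrix with the same numbers $\alpha_i'$.

Hats denote the matrices belonging to a cover. We count an entry in position $((k,n),(k+1,1))$ in $\hat V$, which is allowed because $\alpha_n=0$. After a unitary diagonal similarity, (2) holds for $\hat A$ with $\hat S=I_m\otimes S$ and $\hat G=I_m\otimes G$. We write $\hat R=|\hat L|+|\hat V|$.

**Definition 6** For $u,v>0$ let $D_1=\operatorname{diag}((Ru)_i/v_i)$ and $D_2=\operatorname{diag}((R^Tv)_i/u_i)$. Define

$$\mu(\lambda)=\inf_{u,v>0}\|D_2^{1/2}G(\lambda)D_1^{1/2}\|,\qquad r_*(\alpha)=\sup\{|\lambda|:\lambda\ne0,\ \mu(\lambda)\ge1\},$$

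with $\sup\emptyset=0$.

The function $\mu$ is upper semicontinuous in $\lambda$ and nondecreasing in $R$. Moreover,

$$\mu(\lambda)\le\|R\|\,\|G(\lambda)\|. \tag{3}$$

For $R>0$ this follows by taking the leading singular vectors as $u,v$. The general case follows by monotonicity.

Note that $G=PW^{-1}$ with $W=\lambda I+S_\alpha-SP$. So if $R$ has no zero row, then $\mu(\lambda)<1$ means that the pentadiagonal matrix $W^*D_1^{-1}W-P^*D_2P$ is positive definite for some $u,v>0$.

## 3 Convergence theorems for H-matrices

**Theorem 7** *Let $0<r\le1$, and let $\mu(\lambda)<1$ for $|\lambda|=r$. Then $\rho(\hat T_\alpha)<r$ for every cover of $A$.*

**Proof:** Fix $|\lambda|=r$ and choose $u,v$ with $\kappa=\|D_2^{1/2}GD_1^{1/2}\|<1$. Put $\hat D_j=I_m\otimes D_j$. If $|\Delta|\le\hat R$, the Cauchy-Schwarz inequality (Schur's test) gives

$$|z^*\Delta x|\le\|\hat D_1^{1/2}z\|\,\|\hat D_2^{1/2}x\|\quad\text{for all }x,z. \tag{4}$$

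If $x=\hat G\Delta x$, then (4) with $z=\hat G^*\hat D_2x$ gives $\|\hat D_2^{1/2}x\|^2\le\kappa\|\hat D_2^{1/2}x\|^2$. Hence $\hat D_2^{1/2}x=0$. By (4), $\Delta x=0$, and so $x=0$.

Now replace $\hat L,\hat V$ by $\tau\hat L,\tau\hat V$ with $0\le\tau\le1$, and let $f_\tau(\zeta)$ be the resulting polynomial $\det(\hat M_\alpha-\zeta\hat N_\alpha)$. Since $|\tau(\lambda\hat L+\hat V)|\le\hat R$, (2) shows that $f_\tau$ has no zero on $|\zeta|=1/r$. Also $f_0\equiv1$. By the argument principle, $f_1$ has no zero in $|\zeta|\le1/r$. Thus $\hat M_\alpha$ is nonsingular and $\rho(\hat T_\alpha)<r$. □

**Lemma 8** *If $\mu(\lambda)\ge\theta>0$, there are $w_1,\dots,w_n\in\mathbb C^n$, not all zero, such that the vectors $x_i=\sum_jG(\lambda)_{ij}w_j$ satisfy*

$$\theta\|w_i\|\le\sum_jr_{ij}\|x_j\|\qquad(i=1,\dots,n).$$

**Proof:** For positive semidefinite $Z$ put

$$\xi_j(Z)=\sqrt{(GZG^*)_{jj}},\qquad f_i(Z)=(R\xi(Z))_i^2-\theta^2Z_{ii}.$$

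Each $f_i$ is concave, because $\xi_j\xi_k$ is a geometric mean of linear functions. Suppose that the vectors do not exist. Regarding $Z$ as their Gram matrix, we get $\min_if_i<0$ on the compact convex set of positive semidefinite $Z$ of trace one. By the minimax theorem, $\sum_i\sigma_if_i<0$ on this set for some $\sigma\ge0$. By compactness we may assume $\sigma>0$ and replace $R$ by a slightly larger matrix $R'>0$.

Let $h=\sum_i\sigma_i(R'\xi)_i^2$ and $\ell=\sum_i\sigma_iZ_{ii}$. The quotient $h/\ell$ attains its maximum $\kappa^2<\theta^2$ at some $Z_0\ne0$. The vector $u=\xi(Z_0)$ is nonzero, as $G$ is nonsingular. It is in fact positive: otherwise, passing to $Z_0+\varepsilon I$ would increase $h$ by order $\sqrt\varepsilon$ and $\ell$ only by order $\varepsilon$.

Put $v_i=\sigma_i(R'u)_i$. For any $w\in\mathbb C^n$, the derivative of $h-\kappa^2\ell$ at $Z_0$ in the direction $ww^*$ is nonpositive. That is,

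$$\sum_j\frac{(R'^Tv)_j}{u_j}|(Gw)_j|^2\le\kappa^2\sum_i\frac{v_i}{(R'u)_i}|w_i|^2 .$$

By monotonicity in $R$, this gives $\mu(\lambda)\le\kappa<\theta$, a contradiction. □

**Remark 9** The criterion contains the intervals of Theorem 2. Put

$$K=|S-S_\alpha|+|S_\alpha|S+|P|R .$$

The relation $x=Gw$ reads $\lambda x=(S-S_\alpha+S_\alpha S)x+Pw$. If $|\lambda|=1$ and $\mu(\lambda)\ge1$, the vector $\xi=(\|x_i\|)\neq0$ from Lemma 8 therefore satisfies $\xi\le K\xi$, so $\rho(K)\ge1$. On the other hand, for $\alpha_i\ge0$,

$$(Ku)_i=(Ru)_i+|1-\alpha_i|s_iu_{i+1}+\alpha_is_i\sum_{j\ne i+1}|a_{i+1,j}|u_j .$$

Under the hypotheses of Theorem 2 this is less than $u_i$ in every row, so $\rho(K)<1$.

We next derive explicit intervals. For $u,v>0$ put $b_n=0$, $\eta_1=0$ and

$$b_i=\frac{s_iu_{i+1}}{u_i},\qquad \eta_{i+1}=\alpha_i(1-\eta_i)\frac{s_iv_i}{v_{i+1}}\qquad(i<n). \tag{5}$$

Put also

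$$p_i=u_iv_i,\qquad t_i=\alpha_ib_i,\qquad\gamma_i=\alpha_i(1-\eta_i)(1-b_i),$$

$$\epsilon_i=1-t_i-\gamma_i=1-\alpha_i\bigl(1-(1-b_i)\eta_i\bigr).$$

After $x_i$ and $w_i$ are divided by $u_i$, the relation $x=G(\lambda)w$ becomes

$$\lambda x_i=y_i+t_iz_{i+1},\quad\text{where}\quad y_i=w_i+b_ix_{i+1},\quad z_i=y_i-x_i. \tag{6}$$

Terms with index $n+1$ are zero.

**Lemma 10** *Let $|\lambda|=1$ and all $b_i<1$. Scalars or vectors satisfying (6) obey*

$$\sum_{i=1}^np_i\Bigl(\frac{\|w_i\|^2}{1-b_i}+b_i\|x_{i+1}\|^2-\|x_i\|^2\Bigr)
=\sum_{i<n}\Bigl(\frac{p_ib_i}{1-b_i}\|y_i-x_{i+1}-\gamma_iz_{i+1}\|^2+p_{i+1}\eta_{i+1}\epsilon_i\|z_{i+1}\|^2\Bigr). \tag{7}$$

**Proof:** Let $q_i=y_i-x_{i+1}$ and $\delta_i=\|y_i\|^2-\|x_i\|^2$. Expanding $w_i=y_i-b_ix_{i+1}$ shows that the left side equals

$$\sum_ip_i\delta_i+\sum_{i<n}\frac{p_ib_i}{1-b_i}\|q_i\|^2 .$$

From $\|x_i\|=\|y_i+t_iz_{i+1}\|$ and $y_{i+1}=x_{i+1}+z_{i+1}$ we obtain

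$$\delta_i+t_i\delta_{i+1}=t_i\bigl[(1-t_i)\|z_{i+1}\|^2-2\operatorname{Re}(q_i^*z_{i+1})\bigr].$$

Multiply by $p_i(1-\eta_i)$ and sum. Since $p_i(1-\eta_i)t_i=p_{i+1}\eta_{i+1}$,

$$\sum_ip_i\delta_i=\sum_{i<n}p_{i+1}\eta_{i+1}\bigl[(1-t_i)\|z_{i+1}\|^2-2\operatorname{Re}(q_i^*z_{i+1})\bigr].$$

Finally $p_{i+1}\eta_{i+1}=\gamma_ip_ib_i/(1-b_i)$, and completing the square in $q_i$ gives (7). □

**Theorem 11** *Let $A$ be an H-matrix with unit diagonal, and let $u,v>0$ satisfy $\langle A\rangle u>0$ and $\langle A\rangle^Tv>0$. With the notation (5), choose successively*

$$0\le\alpha_i\le\alpha_i''=\frac1{1-(1-b_i)\eta_i},\qquad i=1,\dots,n-1. \tag{8}$$

*Then $\mu<1$ on the unit circle, and the method converges for $A$ and all its covers. Here $\alpha_i''\ge1$, strictly so if $i\ge2$ and $\alpha_{i-1}a_{i-1,i}\ne0$.*

**Proof:** We have $b_i<1$ and $s_iv_i<v_{i+1}$. If $0\le\eta_i<1$, then (8) gives $\alpha_i(1-\eta_i)\le1$, and so $0\le\eta_{i+1}<1$. This proves the statements about $\alpha_i''$. Also $\epsilon_i\ge0$, so the right side of (7) is nonnegative.

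Suppose that $\mu(\lambda)\ge1$ with $|\lambda|=1$. Take the vectors of Lemma 8 with $\theta=1$, and divide $x_i,w_i$ by $u_i$. As $\sum_jr_{ij}u_j/u_i\le1-b_i$, the Cauchy-Schwarz inequality gives

$$\frac{\|w_i\|^2}{1-b_i}\le\sum_j\frac{r_{ij}u_j}{u_i}\|x_j\|^2 .$$

The left side of (7) is therefore at most $-\sum_j(\langle A\rangle^Tv)_ju_j\|x_j\|^2<0$, a contradiction. Theorem 7 completes the proof. □

This proof uses $\eta_{i+1}\epsilon_i\ge0$ for each $i$. Near a singular comparison matrix, a weighted sum of these inequalities is necessary.

**Theorem 12** *Let $B\ge0$ be irreducible with zero diagonal, and let $Bu=u$, $B^Tv=v$ with $u,v>0$. Form the above quantities for $I-B$, and assume $b_i<1$ and $|t_i|<1$. Put $d_n=1$ and $d_i=1-t_id_{i+1}$. Suppose that*

$$\Sigma=\sum_{i<n}p_{i+1}d_{i+1}^2\,\eta_{i+1}\epsilon_i<0 .$$

*Then for all $\nu<1$ close to 1 and all $\tilde\alpha$ close to $\alpha$, some complex H-matrix $A$ with unit diagonal and $\langle A\rangle=I-\nu B$ has $\rho(T_{\tilde\alpha})>1$.*

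**Proof:** By a diagonal similarity assume $u=e$. Then $v=p$, $s_i=b_i$, $B=S+R$ and $(Re)_i=1-b_i$. Choose real $\phi_i$ with $\phi_i-\phi_{i+1}+d_i=\gamma_id_{i+1}$ for $i<n$. For $\psi\in\mathbb R^n$ and small real $\theta$ put

$$\lambda=\exp(\mathrm i\theta),\qquad x_j=\exp(\mathrm i\theta\phi_j+\theta^2\psi_j),\qquad z=(\lambda-1)P^{-1}x,$$

and $y=x+z$, $w=y-Sx$. Then (6) holds, and

$$z=\mathrm i\theta d+O(\theta^2),\qquad y_i-x_{i+1}-\gamma_iz_{i+1}=O(\theta^2).$$

The first-order term of $w_i$ is imaginary, and $\psi$ enters $z$ only at order $\theta^3$. Hence

$$|w_i|=1-b_i+\theta^2(\kappa_i+\psi_i-b_i\psi_{i+1})+O(\theta^3),$$

with a real vector $\kappa$ independent of $\psi$. For $\psi=0$, the terms of order $\theta^2$ in (7) give $2p^T\kappa=\Sigma<0$. For general $\psi$,

$$R|x|-|w|=\theta^2\bigl((B-I)\psi-\kappa\bigr)+O(\theta^3).$$

The range of $B-I$ is $p^\perp$, so we can choose $\psi$ with

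$$(B-I)\psi-\kappa=-\frac{p^T\kappa}{p^Te}\,e>0 .$$

For a fixed small $\theta\neq0$ we obtain $|G(\lambda)^{-1}x|<R|x|$.

This strict inequality survives when $\lambda$ is moved slightly outside the unit circle, $B$ is replaced by $\nu B$, and $\alpha$ by $\tilde\alpha$. By (1) and (2), there are then $L,V$ with $|L|+|V|\le\nu R$ such that $\lambda M_{\tilde\alpha}-N_{\tilde\alpha}$ is singular for $I-\nu S-L-V$.

For all $L$ within these bounds, the triangular matrix $M_{\tilde\alpha}$ has nonzero diagonal, because $|\tilde\alpha_ib_i|<1$ and $r_{i+1,i}\le1$. Applying Lemma 3 to one entry at a time, we reach $|L|+|V|=\nu R$ with $\rho(T_{\tilde\alpha})\ge|\lambda|>1$. □

**Remark 13** Let $B,u,v$ be as above, with $0<b_i<1$ and $s_iv_i<v_{i+1}$ for $i<n$. This holds, for instance, if $n\ge3$ and all off-diagonal entries of $B$ are positive. Fix $j$, and take successively $\alpha_i=\alpha_i''$, except that $\alpha_j=(1+\delta)\alpha_j''$.

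For small $\delta>0$ we have $0<t_i<1$, $d_i>0$ and $\eta_{i+1}>0$. The only nonzero $\epsilon_i$ with $i<n$ is $\epsilon_j=-\delta$, so $\Sigma<0$. The bounds (8) for $I-\nu B$ depend continuously on $\nu$. Hence none of them can be multiplied by a constant greater than one, even if $B$ is fixed and only 1-fold covers are admitted.

**Example 14** Let $n=3$, $|a_{ij}|=\nu/2$ for $i\ne j$, $0<\nu<1$, and $u=v=e$. With $\alpha_1=1$,

$$\alpha_2'=\frac2{\nu(1+\nu)},\qquad\alpha_2''=\frac4{4-2\nu+\nu^2}.$$

| $\nu$ | $\alpha_2'$ | $\alpha_2''$ |
|---|---|---|
| 0.9 | 1.1696 | 1.3289 |
| 0.99 | 1.0152 | 1.3333 |
| 0.999 | 1.0015 | 1.3333 |

By Theorem 12, the limit $4/3$ is sharp. No other choice of $u$ in Theorem 2 closes the gap. Indeed, fix $1<\alpha_2<4/3$. For the M-matrix with these moduli, $\langle M_\alpha\rangle-|N_\alpha|=I-K$. At $\nu=1$ the matrix $K$ is irreducible and $Ke=(1,\alpha_2,1)^T$, so $\rho(K)>1$. Thus the splitting is not an H-splitting for $\nu$ near 1.

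The intervals (8) do not contain those of Theorem 2, since $\alpha_1''=1$. Both lie in the region determined in the next section.

## 4 M-matrices and the exact convergence region

We now convert the vectors of Lemma 8 into a cover.

**Lemma 15** *Let $\xi_1,\dots,\xi_q\in\mathbb C^n$ be unit vectors and $\tau>1$. There are $g_1,\dots,g_m\in\mathbb C^n$, with all $g_k^*\xi_a\ne0$, such that for each pair $a,b$ some permutation $\pi$ satisfies*

$$|g_k^*\xi_a|\le\tau|g_{\pi(k)}^*\xi_b|\qquad(k=1,\dots,m).$$

**Proof:** We may assume that no two of the vectors are parallel. Let $g$ be a standard complex Gaussian vector. All $Y_a=|g^*\xi_a|$ have the same law $Q$, with $Q[s,\infty)=\exp(-s^2)$. Let $h(s)=\min\{\exp(-s^2),1-\exp(-s^2)\}$. There is $c>0$ with

$$Q[s/\tau,s)\ge c\,h(s)\qquad(s>0),$$

because the quotient is continuous and positive, with limits $1-\tau^{-2}$ at $0$ and $+\infty$ at $\infty$. Fix $\varepsilon>0$ with $(1-\varepsilon)c>\varepsilon$.

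Let $\Omega$ be the event that all $Y_a$ lie in $[1/\Lambda,\Lambda]$. Given $g^*\xi_a=z$, the variable $g^*\xi_b$ with $b\ne a$ is complex Gaussian with mean $\gamma z$ and variance $1-|\gamma|^2$, where $|\gamma|=|\xi_a^*\xi_b|<1$. So for large $\Lambda$, the conditional probability of $\Omega$ is at least $1-\varepsilon$, uniformly for $1/\Lambda\le|z|\le\Lambda$. The measures $Q_a(J)=\Pr(\Omega,\ Y_a\in J)$ then satisfy

$$(1-\varepsilon)Q\le Q_a\le Q\quad\text{on }[1/\Lambda,\Lambda],$$

and they have the same total mass. Comparing them on $[s,\Lambda]$ and on its complement gives $Q_a[s,\Lambda]-Q_b[s,\Lambda]\le\varepsilon h(s)$. Therefore

$$Q_b[s/\tau,\Lambda]-Q_a[s,\Lambda]\ge\bigl((1-\varepsilon)c-\varepsilon\bigr)h(s)\qquad(\tau/\Lambda\le s\le\Lambda).$$

The right side is bounded away from zero on this range. By the Glivenko-Cantelli theorem, some finite sample $g_1,\dots,g_m$ from the law of $g$ conditioned on $\Omega$ satisfies

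$$\#\{k:|g_k^*\xi_a|\ge s\}\le\#\{k:|g_k^*\xi_b|\ge s/\tau\}$$

for all $a,b$ and all $s$ in this range. For other $s$ the inequality is trivial. Matching the two lists in decreasing order gives $\pi$. □

**Lemma 16** *Let $A$ be an H-matrix with unit diagonal. If $0<r\le|\lambda_0|$ and $r<|\lambda_0|\mu(\lambda_0)$, then some cover of $A$ is an M-matrix and has $\rho(\hat T_\alpha)>r$.*

**Proof:** *Step 1: the permutations.* Choose $\theta$ with $r/|\lambda_0|<\theta<\mu(\lambda_0)$. Take $w_i,x_i$ from Lemma 8 at the level $\mu(\lambda_0)$. Apply Lemma 15, with $\tau=\mu(\lambda_0)/\theta$, to the nonzero vectors among them, normalized.

Put $\hat w_{(k,i)}=g_k^*w_i$ and $\hat x_{(k,i)}=g_k^*x_i$. Then $\hat x=\hat G(\lambda_0)\hat w\ne0$. When $r_{ij}$, $w_i$ and $x_j$ are all nonzero, choose $\pi_{ij}$ such that

$$\frac{|\hat w_{(k,i)}|}{\|w_i\|}\le\tau\frac{|\hat x_{(\pi_{ij}(k),j)}|}{\|x_j\|}\quad\text{for all }k.$$

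Otherwise take the identity. Multiplying by $r_{ij}\|x_j\|$ and summing over $j$ gives $\theta|\hat w|\le\hat R|\hat x|$. By (1), $\Delta\hat x=\theta\hat w$ for some $\Delta$ with $|\Delta|\le\hat R$. Hence $\rho(\hat G(\lambda_0)\Delta)\ge\theta$. By Lemma 3, applied to each entry, we can keep this inequality and have $|\Delta|=\hat R$.

*Step 2: an eigenvalue of modulus greater than $r$.* Apply Lemma 3 to the polynomial $\zeta^{-1}\hat G(1/\zeta)\Delta$ on $|\zeta|\le1/r$. This gives $\lambda_1$ with $|\lambda_1|=r$ and

$$\rho(\hat G(\lambda_1)\Delta)\ge|\lambda_0|\theta/r>1 .$$

For a large integer $\ell\ge2$, the continuous function $|\lambda|\,\rho(\hat G(\lambda)\Delta)^\ell$ exceeds 1 at $\lambda_1$. It tends to 0 as $\lambda\to\infty$. So there are $\lambda$ with $|\lambda|>r$ and an eigenpair $\hat G(\lambda)\Delta z=\kappa z$ with $|\lambda\kappa^\ell|=1$.

Form the $\ell\times\ell$ block matrix with $I-\hat S$ on the diagonal, $-\Delta$ in the positions $(j,j+1)$, and $-\Delta/(\lambda\kappa^\ell)$ in position $(\ell,1)$. It is an $m\ell$-fold cover of $A$. The vector with blocks $\kappa^{\ell-j}z$, $j=1,\dots,\ell$, satisfies (2) for this cover.

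Every entry coming from $R$ now joins two different copies, so $\hat M_\alpha$ is unit lower triangular. Hence $\rho(\hat T_\alpha)>r$.

*Step 3: removing the phases.* By continuity we can keep $\rho(\hat T_\alpha)>r$ while changing the phases of these entries to powers of $\omega=\exp(2\pi\mathrm i/q)$, for a large $q$. Replace each copy $k$ by $q$ consecutive copies $(k,h)$, $h\in\mathbb Z/q\mathbb Z$. Replace an entry $-r_{ij}\omega^a$ in position $((k,i),(k',j))$ by the entries $-r_{ij}$ in the positions $((k,h,i),(k',h+a,j))$.

Since $k\ne k'$, each entry stays on its side of the diagonal. So if $x$ solves (2) for the old cover, then $\omega^hx_{(k,i)}$ solves it for the new one with the same eigenvalue. The new $\hat M_\alpha$ is again unit lower triangular. The new cover is an H-matrix equal to its comparison matrix, and is thus an M-matrix. □

**Theorem 17** *Let $A$ be an H-matrix with unit diagonal and $\alpha\in\mathbb R^{n-1}$. The following are equivalent.*

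*(a) $\mu(\lambda)<1$ for all $|\lambda|=1$.*

*(b) There is $q<1$ such that $\rho(\hat T_\alpha)\le q$ for all covers of $A$.*

*(c) There is $q<1$ such that $\rho(\hat T_\alpha)\le q$ for all covers of $A$ that are M-matrices.*

*In this case, over either family,*

$$\sup\rho(\hat T_\alpha)=r_*(\alpha).$$

*If $\mu(\lambda)>1$ for some $|\lambda|=1$, then some M-matrix cover has $\rho(\hat T_\alpha)>1$.*

**Proof:** The set $\{\mu<1\}$ is open. Under (a) it therefore contains a circle $|\lambda|=r<1$, and Theorem 7 gives (b). Clearly (b) implies (c). If $\mu(\lambda_0)\ge1$ with $|\lambda_0|=1$, then Lemma 16 applies to every $0<r<1$, and (c) fails.

By Lemma 16, for each $0<r<r_*(\alpha)$ some M-matrix cover has $\rho(\hat T_\alpha)>r$. So both suprema are at least $r_*(\alpha)$, and (c) forces $r_*(\alpha)<1$. Theorem 7, applied to every $r\in(r_*(\alpha),1]$, gives the reverse inequality. The last assertion is Lemma 16 with $r=1$. □

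**Remark 18** Any convergence condition inherited by covers, as the inequalities of Theorems 2 and 11 are, must imply $\mu\le1$ on the unit circle. If it also gives a common factor below one, it must imply (a). We do not claim that (a) is necessary for one particular matrix, whose signs may allow further parameters.

## 5 The preconditioner with one parameter

Now let all $\alpha_i$, $i<n$, equal one number $\alpha$, so that $P=I+\alpha S$. For $b,c>0$ with $b+c<1$, let $\mathcal H(b,c)$ consist of the matrices of all orders with unit diagonal, $|a_{i,i+1}|\le b$ and $\|R\|\le c$. The last condition holds if all row and column sums of $R$ are at most $c$. These are H-matrices, since $\rho(S+R)\le b+c$. Put

$$h(z)=(1-\alpha)z+\alpha z^2,\qquad\Phi=\max_{|z|=b}\bigl(|h(z)|+c|1+\alpha z|\bigr).$$

**Theorem 19** *(a) If $\Phi<1$, then $\rho(T_\alpha)\le\Phi$ on $\mathcal H(b,c)$.*

*(b) For every $0<r<\Phi$, some M-matrix in $\mathcal H(b,c)$ has $\rho(T_\alpha)>r$.*

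*(c) Let $0<b<1$ and $\alpha\ge0$. The method converges for all matrices in $\bigcup_{0<c<1-b}\mathcal H(b,c)$ if and only if*

$$\alpha\le\alpha^*(b)=\frac2{1-b+\sqrt{(1-b)^2+4b^2}} .$$

**Proof:** (a) Let $\Phi<|\lambda|\le1$. By the maximum principle for subharmonic functions, $|\lambda-h(z)|>c|1+\alpha z|$ on $|z|\le b$. Since $G(\lambda)=(\lambda I-h(S))^{-1}(I+\alpha S)$, Lemma 4 gives $c\|G(\lambda)\|<1$. Now use (3) and Theorem 7.

(b) We use the familiar geometric approximate eigenvectors of triangular Toeplitz matrices. Put $t=\alpha b$ and $f(z)=h(bz)+c(1+tz)z^k$. Choose $z_0$ on the unit circle, not a root of unity, with $|h(bz_0)|+c|1+tz_0|>r$. Its powers are dense in the circle. So for some $k\ge2$ we have $|f(z_0)|>r$, and the nonnegative combinations of $z_0,\dots,z_0^k$ fill $\mathbb C$. Fix $z=\kappa z_0$, with $0<\kappa<1$ so close to 1 that $\lambda=f(z)$ has $|\lambda|>r$.

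Take $n$ large and all $s_i=b$. Put

$$q=(z,\dots,z^n)^T,\qquad x=Pq,\qquad w=(\lambda I-h(S))q .$$

Then $x=G(\lambda)w$, $x_i=(1+tz)z^i$ for $i<n$, and $w_i=cx_{i+k}$ for $i<n-k$. The last $k+1$ entries of $w$ are $O(\kappa^n)$. As $1+tz\ne0$, they can be written as

$$w_i=\lambda\sum_{j\le k}l_{ij}x_j,\qquad0\le l_{ij}=O(\kappa^n).$$

Let $L$ consist of these $l_{ij}$, and let $V$ have the entries $c$ in the positions $(i,i+k)$, $i<n-k$. These two matrices occupy disjoint rows and disjoint columns, so $\|L+V\|=c$ for large $n$. Then $I-S-L-V$ is an M-matrix in $\mathcal H(b,c)$, and $M_\alpha$ is unit lower triangular. By (2), $\lambda$ is an eigenvalue of $T_\alpha$.

(c) We first evaluate $\Phi$ at $c=1-b$. For $0\le\alpha\le1$, the triangle inequality gives $\Phi\le1$.

For $\alpha>1$ put $\delta=t-b>0$ and $y=|1+\alpha z|$. On $|z|=b$ we have $|h(z)|^2=K_0-\delta by^2$ with $K_0=t(\delta+bt^2)$. So $\Phi$ is the maximum of the concave function

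$$F(y)=\sqrt{K_0-\delta by^2}+(1-b)y,\qquad|1-t|\le y\le1+t .$$

At the right endpoint, $F(1+t)=|tb-\delta|+(1-b)(1+t)$. If $\delta>tb$, this exceeds 1. If $\delta=tb$, it equals 1 and the left derivative is $-\infty$, so again $\Phi>1$. If $\delta<tb$, it equals 1, and $\Phi\le1$ holds exactly when

$$F'(1+t)=1-b-\frac{\delta b(1+t)}{tb-\delta}\ge0 .$$

This simplifies to $bt^2+(1-b)t\le b$, which itself implies $\delta<tb$ and $t<1$. Hence, at $c=1-b$, we have $\Phi\le1$ if and only if $b^2\alpha^2+(1-b)\alpha\le1$, that is, $\alpha\le\alpha^*(b)$.

If $\alpha\le\alpha^*(b)$, then $|1+\alpha z|\ge1-t>0$ on $|z|=b$. So $\Phi<1$ for every $c<1-b$, and (a) applies. If $\alpha>\alpha^*(b)$, then $\Phi>1$ for $c$ close to $1-b$, and (b) gives divergence. □

**Example 20** Consider five-point matrices on an $m\times m$ grid, $m\ge2$, in the natural ordering, with unit diagonal and off-diagonal entries of modulus at most $1/4$. Put $\nu=\cos(\pi/(m+1))$. We may take $b=1/4$, and $\|R\|\le1/4+\nu/2<3/4$. So the method converges, for every $m$ and all signs, when

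$$0\le\alpha\le\frac8{3+\sqrt{13}}=1.2111\ldots$$

For comparison, let $A$ be the discrete Laplacian, and let $u>0$ be any vector with $f=Au>0$. In the rows with $a_{i,i+1}\ne0$,

$$\alpha_i'-1=\frac{4f_i+f_{i+1}}{\sum_j|a_{i+1,j}|u_j}\le\frac{16(f_i+f_{i+1})}{u_i+u_{i+1}} .$$

The positive sine eigenvector $\varphi$ of $A$ has eigenvalue $1-\nu$, and its neighbouring entries differ by a factor of at most 2. Summing numerators and denominators with the weights $\varphi_i$ gives

$$\min_i\alpha_i'\le1+96\,\frac{\varphi^Tf}{\varphi^Tu}=1+96(1-\nu)=1+O(m^{-2}).$$

## 6 Conclusions

For an H-matrix with unit diagonal, the condition $\mu<1$ on the unit circle describes exactly the real parameters for which the preconditioned Gauss-Seidel method converges uniformly on all covers. In that region the worst-case factor is $r_*(\alpha)$, and M-matrices approach it. The region contains the intervals of [6]. In Examples 14 and 20 it keeps a fixed margin above 1 while the margin of those intervals vanishes.

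For a fixed H-matrix, the exact region for the 1-fold covers alone remains open. Theorem 12 restricts it only near a singular comparison matrix.

## References

[1] A. D. Gunawardena, S. K. Jain and L. Snyder, Modified iterative methods for consistent linear systems, *Linear Algebra Appl.* 154–156, 1991, pp. 123–143.

[2] T. Kohno, H. Kotakemori, H. Niki and M. Usui, Improving the modified Gauss-Seidel method for Z-matrices, *Linear Algebra Appl.* 267, 1997, pp. 113–123.

[3] W. Li and W. Sun, Modified Gauss-Seidel type methods and Jacobi type methods for Z-matrices, *Linear Algebra Appl.* 317, 2000, pp. 227–240.

[4] Y. Song, On preconditioned AOR method for solving linear systems, arXiv:2002.00690, 2020.

[5] L.-Y. Sun, Some extensions of the improved modified Gauss-Seidel iterative method for H-matrices, *Numer. Linear Algebra Appl.* 13, 2006, pp. 869–876.

[6] Q. Liu, Some preconditioning techniques for linear systems, *WSEAS Trans. Math.* 7, 2008.

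[7] Q. Liu, G. Chen and J. Cai, Convergence analysis of the preconditioned Gauss-Seidel method for H-matrices, *Comput. Math. Appl.* 56, 2008, pp. 2048–2053.

[8] Q. Liu and G. Chen, Convergence analysis of preconditioned AOR iterative method for linear systems, *Math. Probl. Eng.* 2010, Article ID 341982.

[9] A. Neumaier and R. S. Varga, Exact convergence and divergence domains for the symmetric successive overrelaxation iterative (SSOR) method applied to H-matrices, *Linear Algebra Appl.* 58, 1984, pp. 261–272.

[10] J. Doyle, Analysis of feedback systems with structured uncertainties, *IEE Proc. D* 129, 1982, pp. 242–250.

[11] M. G. Safonov, Stability margins of diagonally perturbed multivariable feedback systems, *IEE Proc. D* 129, 1982, pp. 251–256.

[12] J. A. Ball, G. Groenewald and S. ter Horst, Bounded real lemma and structured singular value versus diagonal scaling: the free noncommutative setting, *Multidimens. Syst. Signal Process.* 27, 2016, pp. 217–254.

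[13] J. Marcinkiewicz and A. Zygmund, Quelques inégalités pour les opérations linéaires, *Fund. Math.* 32, 1939, pp. 115–121.

[14] E. Vesentini, On the subharmonicity of the spectral radius, *Boll. Un. Mat. Ital.* (4) 1, 1968, pp. 427–429.

[15] J. von Neumann, Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes, *Math. Nachr.* 4, 1951, pp. 258–281.
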